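\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathcal{D}}

\title{The Critical Connectivity Radius of a Partitioned Point Process and the Gauss Circle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the question of whether a partition into pixels changes the critical connectivity radius of randomly generated points, we determine how fast lattice percolation thresholds approach their continuum limit. For site percolation of range $R$ on any planar lattice, the relative error equals minus the relative error in the Gauss circle problem, up to a remainder that is smaller in mean square by a power of $R$. Its root mean square is therefore of exact order $R^{-3/2}$, with an explicit constant. On $\ZZ^d$, $d\ge3$, the exponent is $2$. For aligned cubes of side $k$, the excluded volume approximation has error $O(k^{-2})$ in every dimension, which disproves the conjectured universal exponent $3/2$ for that model.
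\end{abstract}

\tableofcontents

\section{Introduction and Related Works}

A digital image records a random set of points only through the cells of a partition that the points occupy. Clusters can thus be formed in two ways. In the continuum, points connect when they are within a given radius of each other. In the partition, occupied cells connect when their centers are within that radius. Each formulation has a critical radius, and one would like to know how the two are related.

In \cite{Murphy}, Murphy raises this question for a hexagonal partition and argues that the two critical radii, $r_0$ and $r_0^*$, agree under certain conditions. We study the question for fine partitions, taking the critical radius to be the one at which an infinite cluster appears. The partition model is then site percolation on a lattice, with a large range $R$. No result of \cite{Murphy} is used.

In \cite{Domb}, Domb observes that long range site thresholds should approach continuum thresholds. In \cite{XHZ}, precise simulations are fitted to this prediction. Since rounding moves each point by a bounded amount, the prediction holds with relative error $O(1/R)$; see \cite[Sec.\ 12.10]{Grimmett} for this kind of argument. We know of no better rigorous bound. Correction terms are known for spread-out \emph{bond} percolation, for example in \cite{HS}, but there the limit is a branching process. Here the limit is itself an unsolved critical model.

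In \cite{KKS,KP}, the case of aligned cubes is simulated in dimensions $2$ to $7$. It is conjectured there that, after an excluded volume correction, the error decays with a universal exponent $3/2$. This exponent is then used to extrapolate continuum thresholds.

We show that the error is controlled by the distribution of lattice points near the boundary of the connection region. For discs in the plane the exponent is indeed $3/2$, and we identify the leading term. For balls in $\ZZ^d$, $d\ge3$, it is $2$, and for cubes it is at least $2$.

In \cite{AG}, Aizenman and Grimmett compare critical points by comparing pivotal probabilities up to constant factors. In \cite{FPR}, this is done in the continuum. We use the same framework, but need cancellation between the edges that rounding creates and those that it destroys. In the plane we also need to know that a pivotal edge has an almost uniform direction. That statement is modeled on the ratio limit theorem of \cite{GPS} for the triangular lattice, which rests on arm separation \cite{Kesten}. Quasi-multiplicativity of four-arm probabilities in the continuum is proven in \cite{BPY}. We need arbitrary boundary conditions, and give a direct proof.

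In sec.\ (\ref{proc}), we state the results. In sec.\ (\ref{rgg}), we prove the uniformity of pivotal directions in the continuum. In sec.\ (\ref{part}), we bound the shift of the critical point by a weighted lattice point discrepancy. In sec.\ (\ref{calc}), we deduce the results, using discrepancy estimates proven in the appendix.

\section{Procedure}\label{proc}

Let $L\subset\RR^d$, $d\ge2$, be a lattice of covolume $1$, and let $S\subset L$ be finite with $0\in S=-S$. Sites are occupied independently with probability $p$, and occupied sites $x,y$ connect if $x-y\in S$. Let $p_c(S)$ be the critical probability.

If $\RR^d$ is partitioned into the $L$-translates of a cell, then the cells occupied by a Poisson process of intensity $\lambda$ form this model with $p=1-e^{-\lambda}$. The critical intensity of the partition model is therefore
\[
\Lambda(S)=-\log(1-p_c(S)).
\]
The hexagonal partition corresponds to the triangular lattice. Write $B(x,r)$ for a closed ball and $B_r=B(0,r)$. For $S=L\cap B_R$, write $p_c(R)$, $\Lambda(R)$ and $N(R)=|S|$.

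In the continuum, let $K=-K$ be a convex body, and connect Poisson points $x,y$ if $x-y\in K$. Let $\lambda_c(K)$ be the critical intensity and $\kappa(K)=\lambda_c(K)|K|$ the critical mean degree. For a ball, write $\kappa_d$. The relative error made by the partition is
\[
E(R)=\frac{|B_R|\,p_c(R)}{\kappa_d}-1 .
\]
It oscillates with $R$, so we measure it in the norm $\|f\|_T=\big(\frac1T\int_T^{2T}|f(R)|^2dR\big)^{1/2}$.

\begin{theorem}\label{plane}
There is an absolute constant $\gamma>0$ such that, for every planar lattice of covolume $1$,
\[
p_c(R)=\frac{\kappa_2+\varrho(R)}{N(R)},\qquad \varrho(R)=O(R^{-4/3-\gamma}),\qquad \|\varrho\|_T=O(T^{-3/2-\gamma}).
\]
\end{theorem}

\begin{theorem}\label{exponent}
(a) For every planar lattice of covolume $1$,
\[
E(R)=-\frac{N(R)-\pi R^2}{\pi R^2}+\varrho'(R),
\]
where $\varrho'$ satisfies the same bounds as $\varrho$. If $m(s)$ is the number of vectors of length $s$ in the dual lattice, then
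\[
\lim_{T\to\infty}\big\|R^{3/2}E(R)\big\|_T^2=\frac1{2\pi^4}\sum_{s>0}\frac{m(s)^2}{s^3}\in(0,\infty).
\]
(b) For $L=\ZZ^d$, $d\ge3$, and large $T$, we have $cT^{-2}\le\|E\|_T\le CT^{-2}\log T$.
\end{theorem}

\begin{theorem}\label{cubes}
Let $d\ge2$. Let $S_k$ be either $\{n\in\ZZ^d:|n|_\infty\le k\}$ or its subset on which at most one coordinate equals $\pm k$. Then
\[
|S_k|\,\Lambda(S_k)=\kappa([-1,1]^d)+O(k^{-2}).
\]
\end{theorem}

The second choice of $S_k$ describes lattice cubes of side $k$ that connect when they overlap or share part of a face. With $\kappa=\kappa([-1,1]^d)$, the conjecture \cite[Eq.\ (11)]{KP} says that
\[
e^{-k^d\Lambda(S_k)}-e^{-k^d\kappa/|S_k|}
\]
is asymptotically proportional to $k^{-3/2}$. By thm.\ (\ref{cubes}), it is $O(k^{-2})$.

To state the planar result in terms of radii, fix the intensity $\lambda$ and put $r_0=(\kappa_2/\pi\lambda)^{1/2}$ and $r_0^*=\inf\{R:\Lambda(R)<\lambda\}$. Thm.\ (\ref{plane}) and the classical bound $N(R)=\pi R^2+O(R^{2/3})$ give $r_0^*=r_0+O(r_0^{-1/3})$ as $\lambda\to0$. The two radii thus agree to within a vanishing fraction of one cell.

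The advantage of counting cells is already visible at small range. For $\ZZ^2$ and $R^2=8,9,10,13$, the thresholds simulated in \cite{XHZ} give $N(R)\Lambda(R)=4.50,\,4.48,\,4.53,\,4.53$, while $\pi R^2\Lambda(R)=4.52,\,4.37,\,3.85,\,4.11$. The simulated value of $\kappa_2$ is $4.512$.

Constants may depend on $d$, $L$ and $K$. For Poisson processes we use the Mecke formula, the Margulis--Russo formula, the FKG inequality and the Poincar\'e inequality $\operatorname{Var}F\le\int\EE\,(F(\eta+y)-F(\eta))^2\mu(dy)$, where $\mu$ is the intensity measure \cite{LP}. We also use the BK inequality and uniqueness of the infinite cluster \cite{BK,MR,Penrose}.

\section{Random Geometric Graphs}\label{rgg}

\subsection{Definitions}

In this section, $\eta$ is a Poisson process in $\RR^2$, points within distance $1$ are joined, and the intensity is critical. Edges are drawn as segments.

If two edges cross, then their endpoints form a convex quadrilateral, which has an angle of at least $\pi/2$. So an endpoint of one edge and an endpoint of the other are within $1/\sqrt2$ times the length of the longer edge. Hence \emph{paths that cross lie in the same cluster}.

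By the Russo--Seymour--Welsh theorem for this model \cite[Thm.\ 1.1]{ATT}, the union of the discs of radius $1/2$ around $\eta$ and its complement each cross any large rectangle with a probability bounded below in terms of the aspect ratio. With the FKG and BK inequalities, this has the following standard consequences for all sufficiently large lengths $u$.
\begin{itemize}
\item[(R1)] With probability at least $c$, there is a circuit around $B_u$ in $B_{2u}\setminus B_u$. Given a curve of length at most $Mu$, with probability at least $c(M)$ a path in its $u$-neighborhood joins the $u$-neighborhoods of its ends.
\item[(R2)] In a region of diameter at most $Mu$, with probability at least $c(M)$ there is no path of diameter at least $u$.
\item[(R3)] For some $\gamma_0>0$, the probability of a path from $B_u$ to the complement of $B_s$ is at most $C(u/s)^{2\gamma_0}$.
\item[(R4)] The maximal number of disjoint paths from $B_{2u}$ to the complement of $B_{3u-1}$ has bounded second moment.
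\end{itemize}

\begin{definition}
Let $G=\{a<|v|\le b\}$. An \emph{inner datum} $X$ is a finite graph with two marked vertices, whose vertices are points of $B_a$. An \emph{outer datum} $Y$ is a finite graph with two marked vertices, whose vertices either lie outside $B_b$ or have no position. Vertices of the data are joined to the points of $\eta\cap G$ within distance $1$ of them. The event $J(X,Y)$ occurs if the four marks lie in exactly two clusters, each containing one inner and one outer mark.
\end{definition}

\begin{theorem}\label{isotropy}
There is an absolute constant $\gamma_1\in(0,1]$ with the following property. Let $\ell$ be large, and let $Y_0$ be any outer datum outside $B_\ell$. Add to $\eta\cap B_\ell$ two inner marks at $0$ and $e_\theta=(\cos\theta,\sin\theta)$, joined to the points within distance $1$ but not to each other. Let $J$ be the event above for these four marks, let $f(\theta)$ be its probability, and let $\bar f$ be the mean of $f$. Then
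\[
\int_0^{2\pi}|f(\theta)-\bar f|\,d\theta\le C(\ell^{-\gamma_1}\bar f+\ell^{-3}).
\]
\end{theorem}

The proof follows three lemmas.

\subsection{Two Clusters}

The first lemma is a continuum version of Garban's four-arm bound. Its proof adapts the argument presented in \cite{BN}.

\begin{lemma}\label{two}
For large $u$ and $s\ge u$, let $p_*$ be the probability that two distinct clusters of $\eta\cap B_s$ each meet both $B_u$ and $B_s\setminus B_{s-1}$. Then $p_*\le C(u/s)^{1+\gamma_0}$.
\end{lemma}

\begin{proof}
Put $n=s/4$. We may assume $n\ge100u$. Let $Z$ count the clusters of $\eta\cap B_{3n}$ that meet both $B_{2n}$ and $B_{3n}\setminus B_{3n-1}$. By (R4), $\EE Z^2\le C$. Tile the plane by squares of side $10u$, and let $Q_j$, with centers $z_j$, be those contained in $B_{n/2}$. Let $O_j$ be the event that $Q_j$ contains a circuit around $B(z_j,u)$, and put $p=\PP(O_j)\ge c$.

Let $Z_j$ be the value of $Z$ after all points of $B(z_j,u)$ are joined to one another. New connections inside $B_n$ can merge counted clusters but cannot create them. Thus $Z_j$ is decreasing in $\eta\cap Q_j$, and $\EE Z_j\le\EE Z-p_*$. On $O_j$ we have $Z_j=Z$. The FKG inequality in $Q_j$ gives $\EE[Z1_{O_j}]\le p\,\EE Z_j$, so
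\begin{equation}\label{cov}
p\,p_*\le\EE[Z(p-1_{O_j})].
\end{equation}

Now reveal all squares not contained in $B_n$. Then, one at a time, reveal any square within distance $1$ of a point already known to be connected to the complement of $B_n$. This procedure determines $Z$. Let $I_j$ indicate that $Q_j$ is revealed. By (R3), $\EE I_j\le C(u/n)^{2\gamma_0}$.

The variable $Z(1-I_j)$ does not depend on $\eta\cap Q_j$, so the factor $I_j$ may be inserted on the right of ineq.\ (\ref{cov}). In the order of revealment, the variables $I_j(p-1_{O_j})$ are martingale increments. Summing over $j$ and applying Cauchy--Schwarz gives $(n/u)^2p_*\le C(n/u)^{1-\gamma_0}$.
\end{proof}

\subsection{Gluing}

Fix the ratio $b/a>1$ and $\epsilon>0$, and let $a$ be large. The middle circle of $G$ divides it into an inner half $G^-$ and an outer half $G^+$. Let $\Gamma^\pm$ be the middle circle of $G^\pm$, and put $w=(b-a)/4$.

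Given lengths $u\ll s\ll w$, call $G^\pm$ \emph{good} if, for every $z\in\Gamma^\pm$,
\begin{itemize}
\item[(i)] at most one cluster of $\eta\cap G^\pm$ meets $B(z,10s)$ and leaves $B(z,w/2)$, and
\item[(ii)] at most one cluster of $\eta\cap G^\pm$ meets $B(z,3u)$ and leaves $B(z,s)$.
\end{itemize}
By lem.\ (\ref{two}) and a union bound over nets in $\Gamma^\pm$, this fails with probability at most
\[
C(a/s)(s/w)^{1+\gamma_0}+C(a/u)(u/s)^{1+\gamma_0}.
\]
We fix $s/a$ small, and then $u/a$ much smaller, so that this is at most $\epsilon$.

\begin{definition}
$\alpha(X)$ is the probability that $G^-$ is good and the marks of $X$ lie in distinct clusters of $X\cup(\eta\cap G^-)$, both of which come within distance $1$ of the middle circle of $G$. The quantity $\beta(Y)$ is defined in the same way with $Y$ and $G^+$.
\end{definition}

Both quantities are invariant under rotations about the origin.

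\begin{lemma}\label{glue}
$\PP(J(X,Y))\ge c\,\alpha(X)\beta(Y)$, where $c>0$ depends only on $b/a$ and $\epsilon$.
\end{lemma}

\begin{proof}
Fix $(u/2)$-nets of bounded size in $\Gamma^-$ and $\Gamma^+$. For net points $z_1,z_2\in\Gamma^-$, put $D_i=B(z_i,2u)$. Let $\Omega^-$ be the part of $G$ inside $\Gamma^-$ with $D_1\cup D_2$ removed. Let $A_i$ be the union of those clusters of $X\cup(\eta\cap\Omega^-)$ that contain mark $i$ or come within distance $1$ of $D_i$. Let $\Sigma_i$ consist of $D_i$ and all positions in $G\setminus\Omega^-$ within distance $1$ of $A_i$. It lies within $3u$ of $\Gamma^-$.

Call the pair $A_1,A_2$ \emph{separated} if the two sets are disjoint and $\operatorname{dist}(\Sigma_1,\Sigma_2)\ge s$. Let $\mathcal E_i$ be the event that mark $i$ is connected to $B(z_i,u)$ in $A_i\cup(\eta\cap D_i)$.

\emph{Step 1. On the event defining $\alpha(X)$, there is a choice of $z_1,z_2$ for which the pair is separated and $\mathcal E_1\cap\mathcal E_2$ occurs.}

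Let $\mathcal K_i$ be the cluster of mark $i$ in $X\cup(\eta\cap G^-)$, and let $P_i$ be its set of points within $3u$ of $\Gamma^-$. By (i), $\operatorname{dist}(P_1,P_2)\ge5s$. Follow a path from mark $i$ to its first point within distance $1$ of $\Gamma^-$, and choose $z_i$ within $u$ of that point. Then $|z_1-z_2|\ge4s$, and $\mathcal K_i$ stays at distance more than $1$ from $D_{3-i}$. The chosen path therefore realizes $\mathcal E_i$.

By (ii), a cluster of $X\cup(\eta\cap\Omega^-)$ that comes within distance $1$ of $D_i$ is contained in $\mathcal K_i$ or in $B(z_i,s)$. It follows that no cluster belongs to both $A_1$ and $A_2$, and that $\Sigma_i$ lies within $s+u+1$ of $P_i$. So the pair is separated.

We may thus fix $z_1,z_2$ such that separation and $\mathcal E_1\cap\mathcal E_2$ together have probability at least $c\alpha(X)$. In the same way, fix $z_3,z_4\in\Gamma^+$, with sets $A_3,A_4$ and events $\mathcal E_3,\mathcal E_4$, for which the corresponding probability is at least $c\beta(Y)$. The two constructions are independent.

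\emph{Step 2. Joining the marks.}

Condition on $A_1,\dots,A_4$, with both pairs separated. By the Mecke formula, the remaining points form a Poisson process on a subset of $G$. This subset contains the four discs and the annulus $H$ between $\Gamma^-$ and $\Gamma^+$.

Join $z_1$ to $z_3$ and $z_2$ to $z_4$ by curves $\omega_1,\omega_2$. Let these be radial in the first and last thirds of $H$. In the middle third let their angles be linear in the radius, with windings chosen so that they do not meet. The sets $\Sigma_1\cup\omega_1\cup\Sigma_3$ and $\Sigma_2\cup\omega_2\cup\Sigma_4$ are then at distance at least $c(b/a)s$. This exceeds $10u$, as $u/s$ is small.

Let $U_i$ consist of $D_i$, $D_{i+2}$ and the points of $H$ within $u$ of $\omega_i$. By (R1) and FKG, with probability at least $c$ the set $U_i$ contains circuits around $B(z_i,u)$ in $D_i$ and around $B(z_{i+2},u)$ in $D_{i+2}$, together with a path joining them. This event is increasing in $\eta\cap U_i$, and so is $\mathcal E_i\cap\mathcal E_{i+2}$. Together they connect mark $i$ to mark $i+2$. By FKG, requiring the circuits and paths costs only a constant factor.

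\emph{Step 3. Keeping the two clusters apart.}

Require also that the remaining points outside $U_1\cup U_2$ contain no path of diameter at least $u$. This is conditionally independent of the preceding events, and has conditional probability at least $c$ by (R2).

Put $V_i=A_i\cup A_{i+2}\cup(\eta\cap U_i)$, and suppose that a path joins $V_1$ to $V_2$ with no interior vertex in either set. Every neighbor of $A_j$ outside $A_j$ lies in $\Sigma_j$. Hence the second vertex of the path is within distance $1$ of $\Sigma_1\cup U_1\cup\Sigma_3$, and the last but one is within distance $1$ of $\Sigma_2\cup U_2\cup\Sigma_4$. These two sets are at least $8u$ from each other and from $\partial G$. So the path contains a stretch of diameter at least $u$ made of remaining points outside $U_1\cup U_2$, which was excluded. Therefore $J(X,Y)$ occurs. Averaging over $A_1,\dots,A_4$ proves the lemma.
\end{proof}

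\subsection{The Direction of a Pivotal Edge}

A \emph{crossing cluster} of an annulus $M$ is a cluster of $\eta\cap M$ that comes within distance $1$ of both boundary circles. For $0\le j\le m$, let $\mathcal N_j$ count the crossing clusters of
\[
M_j=\{(2-j/m)\rho<|v|\le(3+j/m)\rho\}.
\]

\begin{lemma}\label{screen}
There are absolute constants $c_1>0$ and $m$ such that, for every large $\rho$, some $j\le m-2$ satisfies $\PP(\mathcal N_j=\mathcal N_{j+1}=2)\ge c_1$.
\end{lemma}

\begin{proof}
By (R2), $\PP(\mathcal N_j=0)\ge c$. Applying (R1) in two opposite radial tubes and (R2) outside them gives $\PP(\mathcal N_j\ge2)\ge c$. Apply the Mecke formula to ordered pairs of distinct crossing clusters. Given such a pair, the other points form a Poisson process on a subset of $M_j$, which has no crossing cluster with probability at least $\PP(\mathcal N_j=0)$. Hence
\[
2\,\PP(\mathcal N_j=2)\ge\EE[\mathcal N_j(\mathcal N_j-1)]\,\PP(\mathcal N_j=0).
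\]
So $\PP(\mathcal N_j=2)\ge2c_1$, with $c_1$ independent of $j$ and $m$. Since $\mathcal N_j$ is non-increasing in $j$, the events $\{\mathcal N_j=2>\mathcal N_{j+1}\}$ are disjoint. It suffices to take $m\ge1+1/c_1$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{isotropy})]
Let $\theta$ be uniform and independent of $\eta$, so that $\PP(J)=\bar f$. For $1\le k\le n=\lfloor\frac12\log_8\ell\rfloor$, apply lem.\ (\ref{screen}) with $\rho=8^{-k}\ell$. Call $M_{j+2}$ the $k$th \emph{shell}. It consists of $M=M_j$, an annulus $G$ inside $M$, and an annulus $G'$ outside $M$. The shells are disjoint, and only finitely many ratios of radii occur. Write $\alpha,\beta$ for the quantities attached to $G$, and $\alpha',\beta'$ for those attached to $G'$.

Let $\mathcal G_k$ be the event that the inner half of $G$ and the outer half of $G'$ are good. These events are independent. Fix $\epsilon\le c_1/4$ so small that
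\begin{equation}\label{few}
\PP(\text{fewer than $n/2$ of the $\mathcal G_k$ occur})\le2^n(2\epsilon)^{n/2}\le C\ell^{-3}.
\end{equation}
Let $c_2$ be a constant for which lem.\ (\ref{glue}) holds in all the annuli $G,G'$.

Fix $k$. Let $X$ and $Y$ be the marked graphs inside and outside the shell, and let $\xi$ be the graph on $\eta\cap M$. If $J\cap\mathcal G_k$ occurs, then so do the independent events defining $\alpha(X)$ and $\beta'(Y)$. Thus
\begin{equation}\label{upper}
\PP(J\cap\mathcal G_k\mid X,Y)\le\alpha(X)\beta'(Y).
\end{equation}

Let $\mathcal S$ be the event that $\xi$ has exactly two crossing clusters. On $\mathcal S$, mark one vertex in each, so that $\xi$ is an outer datum for $G$ and an inner datum for $G'$. No other cluster of $\xi$ is adjacent to both $G$ and $G'$. Hence $J=J(X,\xi)\cap J(\xi,Y)$ on $\mathcal S$. Given $X,\xi,Y$, these two events are independent. Denote their probabilities by $g(X,\xi)$ and $g'(\xi,Y)$.

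With an independent uniform variable $\upsilon_k\in[0,1]$, define
\[
\mathcal R_k=\mathcal S\cap\{\upsilon_k\,g'(\xi,Y)<c_2\alpha'(\xi)\beta'(Y)\}.
\]
Since $g'\ge c_2\alpha'\beta'$ by lem.\ (\ref{glue}), we obtain the exact factorization
\begin{equation}\label{factor}
\PP(J\cap\mathcal R_k\mid X,Y)=c_2\beta'(Y)\Psi(X),\qquad \Psi(X)=\EE_\xi[1_{\mathcal S}\,g(X,\xi)\alpha'(\xi)].
\end{equation}
The function $\Psi$ is rotation invariant.

Suppose that $\mathcal N_j=\mathcal N_{j+1}=2$ and that both components of $M_{j+1}\setminus M_j$ are good. Each crossing cluster of $M_{j+1}$ then contains exactly one crossing cluster of $M_j$, so the events defining $\beta(\xi)$ and $\alpha'(\xi)$ both occur. By lems.\ (\ref{glue}) and (\ref{screen}),
\begin{equation}\label{lower}
\Psi(X)\ge c_2\alpha(X)\,\EE[1_{\mathcal S}\beta(\xi)\alpha'(\xi)]\ge c_2(c_1-2\epsilon)\alpha(X).
\end{equation}

Let $\mathcal F_k$ be generated by $Y$ and $\upsilon_1,\dots,\upsilon_{k-1}$. It contains $\mathcal R_i$ and $\mathcal G_i$ for $i<k$. By (\ref{upper})--(\ref{lower}), there is an absolute $c_3>0$ with
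\[
\PP(J\cap\mathcal R_k\mid\mathcal F_k)\ge c_3\,\PP(J\cap\mathcal G_k\mid\mathcal F_k).
\]
Since $1_{\mathcal R_k^c}(1+c_31_{\mathcal G_k})\le1-1_{\mathcal R_k}+c_31_{\mathcal G_k}$, induction gives
\[
\EE\Big[1_J\prod_{k\le n}1_{\mathcal R_k^c}(1+c_31_{\mathcal G_k})\Big]\le\bar f.
\]
With ineq.\ (\ref{few}), this yields
\begin{equation}\label{none}
\PP(J\text{ occurs and no }\mathcal R_k\text{ occurs})\le(1+c_3)^{-n/2}\bar f+C\ell^{-3}.
\end{equation}

Finally, consider the event that $J$ occurs and $k$ is the first index for which $\mathcal R_k$ occurs. By eq.\ (\ref{factor}) and the rotation invariance of $\Psi$, its conditional probability given $\theta$ does not depend on $\theta$. So $f$ is a constant plus a non-negative function whose mean is bounded by ineq.\ (\ref{none}). The theorem follows.
\end{proof}

\section{Partition Model}\label{part}

\subsection{Definitions}

Now let $d\ge2$ and $K$ be arbitrary. The site model does not depend on the shape of the cell, so we take the cell to be a fundamental parallelepiped $Q$ of $L$, centered at the origin. For $\ZZ^d$ we take the unit cube. Put $\tau=1_Q*1_Q$. Given a mesh $h>0$, define $[x]\in hL$ by $x\in[x]+hQ$.

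\begin{definition}
$S$ \emph{approximates $K$ at mesh $h$} if $L\cap(h^{-1}-2)K\subseteq S\subseteq(h^{-1}+2)K$.
\end{definition}

For such $S$, the change in the connection rule caused by rounding is
\[
\delta(x,y)=1\{[y]-[x]\in hS\}-1\{y-x\in K\}.
\]
It vanishes unless $y-x$ is within $O(h)$ of $\partial K$. The mean of $\delta(x,x+v)$ over $x$ in a cell is
\[
\bar\delta(v)=\sum_{n\in S}\tau(v/h-n)-1_K(v).
\]

\begin{definition}
For $0<\sigma\le1$, the \emph{discrepancy} $\DD_\sigma$ is the supremum of $|\int\bar\delta\,W|$ over all $1$-Lipschitz functions $W:\RR^d\to[-1,1]$ with $|W|\le\sigma$ on $\partial K$.
\end{definition}

\begin{theorem}\label{compare}
Let $h$ be small, and let $S$ approximate $K$ at mesh $h$. Then
\begin{equation}\label{compa}
|h^{-d}\Lambda(S)-\lambda_c(K)|\le C(\DD_1+h^2).
\end{equation}
If $K$ is the unit disc in the plane and $\sigma=h^{\gamma_1/20}$, then
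\begin{equation}\label{compb}
|h^{-2}\Lambda(S)-\lambda_c(K)|\le C\Big(\Big|\int\bar\delta\,\Big|+\DD_\sigma+h^2\Big).
\end{equation}
\end{theorem}

The rest of this section proves the theorem.

\subsection{The Increasing Property}

Work on the torus $\mathbb T=\RR^d/hmL$, where $m$ is a large integer. Let $\eta$ be a Poisson process on $\mathbb T$ of intensity $\lambda$, with $|\lambda-\lambda_c(K)|\le\sqrt h$. Give each point, independently, type $1$ with probability $t$ and type $0$ otherwise. Two points of type $1$ are joined if $[y]-[x]\in hS$. Any other two points are joined if $y-x\in K$. Thus $t=0$ is the continuum model. The case $t=1$ is the partition model, whose critical intensity is $\lambda^*=h^{-d}\Lambda(S)$.

Add two \emph{terminal} vertices, joined to all points of $B(0,1)$ and $B(z,1)$ respectively. Let $F$ indicate that the terminals are connected, and put $P=P(\lambda,t)=\EE F$. Writing $x_i$ for a point of type $i$ at $x$, the Margulis--Russo formula gives
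\[
I:=\partial_\lambda P=\int_{\mathbb T}\phi(x)\,dx,\qquad
\partial_tP=\lambda\int_{\mathbb T}\EE[F(\eta+x_1)-F(\eta+x_0)]\,dx.
\]
Here $\phi(x)$ is the probability that adding a point of random type at $x$ changes $F$. All constants below are independent of $m,z,\lambda,t$, and also of $h$ unless indicated.

Fix $\ell_0\ge20$ such that all edges have length at most $\ell_0/20$, and put $\ell_1=h^{-1/10}$. Let $\mathbb T'$ be the union of the cells at distance at least $10\ell_1$ from $B(0,1)\cup B(z,1)$.

\begin{definition}
For $x\in\mathbb T'$ and $\ell_0\le\ell\le2\ell_1$, let $\Pi_\ell(x)$ be the following event. After the points of $B(x,\ell)$ are deleted, the terminals are not connected to each other, but both are connected to $B(x,1.1\ell)$. Put $q_\ell(x)=\PP(\Pi_\ell(x))$ and $q=q_{\ell_0}$.
\end{definition}

A modification of the points in $B(x,\ell)$, or of the edges between them, can change $F$ only on $\Pi_\ell(x)$. That event is independent of the points in the ball. So \emph{a modification that is made on an event of probability $p$, determined inside the ball, changes $F$ with probability at most $p\,q_\ell(x)$}. We use this repeatedly.

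\subsection{Pivotal Estimates}

\begin{lemma}\label{local}
$\int_{\mathbb T'}q_\ell\le C\ell^dI$ for $\ell=\ell_0$. If $K$ is the unit disc, the same holds for $\ell=2\ell_1$.
\end{lemma}

\begin{proof}
We first find an increasing event $O$ and a decreasing event $V$, determined in $B(x,3\ell)$ and of probability at least $c$, with two properties. On $O$, all paths from $B(x,1.1\ell)$ to the complement of $B(x,3\ell)$ lie in one cluster. On $V$, there is no such path.

For $\ell=\ell_0$, let $O$ say that every cube of a fixed fine grid contained in $B(x,3\ell)$ is occupied, and let $V$ say that the ball is empty. For $\ell=2\ell_1$, the graph in $B(x,3\ell)$ can be coupled to equal the critical graph of sec.\ (\ref{rgg}) with probability $1-O(\sqrt h\,\ell^2)$. So we may take $O$ to be the existence of a circuit as in (R1), and take $V$ from (R2). Crossing paths are still connected, since $(1+O(h))/\sqrt2<1-O(h)$.

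Condition on the configuration $\omega$ outside $B(x,3\ell)$, and put $f=\EE[F\mid\omega]$. Let $\mathcal A$ be the event that the terminals are connected outside $B(x,\ell)$. The event $\mathcal A\cup\Pi_\ell(x)$ is increasing, and together with $O$ it implies $F=1$. The event $\mathcal A^c\supseteq\Pi_\ell(x)$ is decreasing, and together with $V$ it implies $F=0$. By FKG,
\[
\PP(\Pi_\ell(x)\mid\omega)\le C\min(f,1-f)\le2C\operatorname{Var}(F\mid\omega).
\]
The Poincar\'e inequality now gives $q_\ell(x)\le C\int_{B(x,3\ell)}\phi$. Integrate over $x$.
\end{proof}

Let $\pi(x,y)$ be the probability that the edge $xy$ is \emph{pivotal} in $\eta+x_0+y_0$, meaning that the terminals are connected when this edge is inserted and not when it is omitted. For $|v|\le\ell_0/4$, define
\[
W(v)=\int_{\mathbb T'}\pi(x,x+v)\,dx.
\]

\begin{lemma}\label{expand}
$W$ is bounded by $CI$, has Lipschitz constant at most $CI$, and satisfies
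\[
\Big|\partial_tP-\lambda^2t\int\bar\delta\,W\Big|\le Ch^2I+C_hP.
\]
\end{lemma}

\begin{proof}
Fix $x\in\mathbb T'$. Moving a point of type $0$ by a distance $r$ changes its set of neighbors with probability $O(r)$. Hence, on $B(x,\ell_0/2)\times B(x,\ell_0/2)$,
\begin{equation}\label{lip}
0\le\pi\le q(x),\qquad\operatorname{Lip}(\pi)\le Cq(x).
\end{equation}
The first two assertions follow by lem.\ (\ref{local}).

Let $\mathcal B_x$ be the set of type $1$ points $y$ with $\delta(x,y)\ne0$. It has intensity measure $O(h)$, and $x_0,x_1$ have the same neighbors outside it. We split $\EE[F(\eta+x_1)-F(\eta+x_0)]$ according to the number of points of $\eta$ in $\mathcal B_x$. Configurations with none contribute zero. Those with at least two contribute $O(h^2q(x))$.

If there is exactly one such point, at $y$, then the difference is $\delta(x,y)$ times the indicator that $xy$ is pivotal in $(\eta\setminus\mathcal B_x)+x_0+y_1$. After applying the Mecke formula, we may replace this graph by $\eta+x_0+y_0$ at a cost $O(hq(x))$, because the two agree unless $\eta$ meets $\mathcal B_x\cup\mathcal B_y$. Therefore
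\[
\EE[F(\eta+x_1)-F(\eta+x_0)]=\lambda t\int\delta(x,x+v)\,\pi(x,x+v)\,dv+O(h^2q(x)).
\]
By (\ref{lip}), $\pi(x,x+v)$ differs by $O(hq(x))$ from its mean over the cell of $x$, with $v$ held fixed. The relevant $v$ form a set of volume $O(h)$. Integrating over the cells of $\mathbb T'$ thus contributes $\lambda^2t\int\bar\delta\,W+O(h^2I)$ to $\partial_tP$.

The volume of $\mathbb T\setminus\mathbb T'$ is bounded in terms of $h$. Take $x$ in this set. If all cubes of a fine grid in $B(x,3\ell_0)$ are occupied, then adding a point at $x$ does not change $F$. By FKG, $\EE F(\eta+x_i)\le CP$. This gives the last error term.
\end{proof}

\begin{lemma}\label{flat}
If $K$ is the unit disc, and $\bar W$ is the mean of $W$ on $\partial K$, then $|W-\bar W|\le Ch^{\gamma_1/20}I$ on $\partial K$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_1$ and fix $x\in\mathbb T'$. Let $\pi^\circ(x,\theta)$ be the value of $\pi(x,x+e_\theta)$ when the process in $B(x,\ell)$ has critical intensity and only points of type $0$. Under the natural coupling, the graph changes only on an event of probability $O(\sqrt h\,\ell^2)$ that is determined in $B(x,2\ell)$. Thus
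\[
|\pi(x,x+e_\theta)-\pi^\circ(x,\theta)|\le C\sqrt h\,\ell^2q_{2\ell}(x).
\]
Condition on the graph outside $B(x,\ell)$, and apply thm.\ (\ref{isotropy}) with the terminals as outer marks. The function $f$ there vanishes unless $\Pi_{2\ell}(x)$ occurs. Writing $\bar\pi^\circ(x)$ for the mean over $\theta$, we get
\[
\int_0^{2\pi}|\pi^\circ(x,\theta)-\bar\pi^\circ(x)|\,d\theta\le C\big(\ell^{-\gamma_1}\bar\pi^\circ(x)+\ell^{-3}q_{2\ell}(x)\big).
\]
Integrate both displays over $x$, using lem.\ (\ref{local}), $W\le CI$ and $\sqrt h\,\ell^4=\ell^{-1}$. This gives $\int|W(e_\theta)-\bar W|\,d\theta\le C\ell^{-\gamma_1}I$. Since $W$ is $CI$-Lipschitz, the maximum of $|W(e_\theta)-\bar W|$ is at most $C\ell^{-\gamma_1/2}I$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{compare})]
Extend $W$ to $\RR^d$ with the same bounds. Let $\varepsilon$ be the right side of ineq.\ (\ref{compa}) or (\ref{compb}), with a sufficiently large constant. Note that $\varepsilon=O(h)$. By lem.\ (\ref{expand}), and in the second case by lem.\ (\ref{flat}) applied to $W=\bar W+(W-\bar W)$,
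\[
|\partial_tP|\le\varepsilon\,\partial_\lambda P+C_hP.
\]
Integrating along straight lines gives, whenever $|\lambda-\lambda_c|\le2\varepsilon$,
\[
P(\lambda+\varepsilon,1)\ge e^{-C_h}P(\lambda,0),\qquad P(\lambda+\varepsilon,0)\ge e^{-C_h}P(\lambda,1).
\]

Let $m\to\infty$ and then $|z|\to\infty$. For $t=0$ and for $t=1$, the probability $P$ tends to zero below the critical intensity. Above it, $P$ stays bounded away from zero, by FKG and uniqueness of the infinite cluster.

The first inequality, with $\lambda\downarrow\lambda_c$, therefore gives $\lambda^*\le\lambda_c+\varepsilon$. If $\lambda^*<\lambda_c-\varepsilon$, then the second inequality fails for any $\lambda$ strictly between $\max(\lambda^*,\lambda_c-2\varepsilon)$ and $\lambda_c-\varepsilon$. Hence $|\lambda^*-\lambda_c|\le\varepsilon$.
\end{proof}

\section{Critical Threshold Calculations}\label{calc}

If $W$ is $1$-Lipschitz, then by the divergence theorem the gradient of $w\mapsto\int_KW(v+w)\,dv$ is a boundary integral of $W(\cdot+w)$, and so is Lipschitz. Consequently, for every symmetric probability measure $\nu$ supported in $B_{Ch}$,
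\begin{equation}\label{sym}
\int(1_K*\nu-1_K)\,W=O(h^2).
\end{equation}

\begin{proof}[Proof (Theorem \ref{cubes})]
Take $K=[-1,1]^d$ and $h=1/(k+\frac12)$. For the first choice of $S_k$, the cells centered at $hS_k$ tile $K$. Hence $\bar\delta=1_K*\nu-1_K$, with $\nu$ uniform on $hQ$. By eq.\ (\ref{sym}), $\DD_1=O(h^2)$. Since $|S_k|=|K|h^{-d}$, ineq.\ (\ref{compa}) gives the result.

The second choice omits $O(k^{d-2})$ sites. This changes $\bar\delta$ by $O(h^2)$ in $L^1$, and $|S_k|$ by a factor $1+O(h^2)$.
\end{proof}

Let $\DD_\sigma(R)$ be the discrepancy for $K=B_1$, $h=1/R$ and $S=L\cap B_R$. The following estimates are proven in the appendix.

\begin{proposition}\label{disc}
For a planar lattice, uniformly in $0<\sigma\le1$,
\[
\DD_\sigma(R)\le C(\sigma^{1/4}R^{-4/3}+R^{-2}),\qquad\|\DD_\sigma\|_T\le C(\sigma^{1/4}T^{-3/2}+T^{-2}).
\]
For $\ZZ^d$ with $d\ge3$, we have $\|\DD_1\|_T\le CT^{-2}\log T$.
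\end{proposition}

\begin{proof}[Proof (Theorem \ref{plane})]
Let $R\in[T,2T]$. Define $\tilde R$ by $\pi\tilde R^2=N(R)$, so that $\tilde R=R+O(R^{-1/3})$. Apply ineq.\ (\ref{compb}) with $S=L\cap B_R$ and $h=1/\tilde R$. This choice makes $\int\bar\delta=0$.

In the units of $L$, the function $\bar\delta$ differs from the one defining $\DD_\sigma(R)$ by $1_{B_R}-1_{B_{\tilde R}}$. The test functions are bounded by $\sigma=CT^{-\gamma_1/20}$ on and between the two circles. Therefore
\[
|N(R)\Lambda(R)-\kappa_2|\le C\big(\DD_\sigma(R)+\sigma R^{-2}|N(R)-\pi R^2|+R^{-2}\big).
\]
By lem.\ (\ref{sums}) below, $N(R)-\pi R^2$ is $O(R^{2/3})$ and has norm $O(T^{1/2})$. Also, $N(R)(\Lambda(R)-p_c(R))=O(R^{-2})$. Prop.\ (\ref{disc}) now gives the theorem with $\gamma=\gamma_1/80$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{exponent})]
(a) We have $1+E(R)=(1+\varrho(R)/\kappa_2)\,\pi R^2/N(R)$. Expanding the last quotient, with quadratic error $O(R^{-8/3})$, gives the first assertion. By the theorem of Cram\'er \cite{Cramer}, in the form valid for general ovals and hence for general lattices \cite{Bleher}, the mean square of $R^{-1/2}(N(R)-\pi R^2)$ converges to the finite limit $\frac1{2\pi^2}\sum_{s>0}m(s)^2s^{-3}$. This gives the second assertion.

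(b) The upper bound follows from ineq.\ (\ref{compa}), prop.\ (\ref{disc}) and $p_c(R)=\Lambda(R)(1+O(R^{-d}))$. For the lower bound, note that $p_c(R)$ is constant on each interval $[\sqrt n,\sqrt{n+1})$. Inside $[T,2T]$ these intervals have length of order $1/T$. On each of them $E'(R)=d(1+E(R))/R\ge c/T$, since $E(R)\to0$. So the mean of $E^2$ on each interval is at least $cT^{-4}$.
\end{proof}

\section{Conclusions}

A fine partition shifts the critical point by at most a weighted lattice point discrepancy, plus the square of the mesh. For discs in the plane the weight is asymptotically constant, so the leading shift is the error term of the circle problem. Measuring a disc by the number of cells it contains removes that term.

Three questions remain open. For $d\ge3$, a logarithm separates our upper and lower bounds. For cubes, we prove only an upper bound. In the plane, the exponent $\gamma$ is too small to justify the constant $b$ in the empirical fit $p_c\approx\kappa_2/(z+b)$ of \cite{XHZ}, where $z=N(R)-1$.

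\section{Appendix}

The method here is the standard one of smoothing and Poisson summation; compare \cite{ISS}. Write $e(x)=e^{2\pi ix}$. We use the classical fact that a disc of radius $R\ge1$ contains $\pi R^2+O(R^{2/3})$ points of a fixed planar lattice of covolume $1$, uniformly in its center \cite{Hlawka}.

\subsection{Exponential Sums}

Let $6c_0$ be the length of a shortest nonzero vector of the dual lattice $L^*$, and put
\[
\Delta(R,\zeta)=\sum_{n\in L\cap B_R}e(\zeta\cdot n)-\int_{B_R}e(\zeta\cdot v)\,dv.
\]

\begin{lemma}\label{sums}
The following hold uniformly in $|\zeta|\le2c_0$. For a planar lattice, $\Delta(R,\zeta)=O(R^{2/3})$ and $\|\Delta(\cdot,\zeta)\|_T^2=O(T)$. For $\ZZ^3$, $\|\Delta(\cdot,\zeta)\|_T^2=O(T^2\log T)$.
\end{lemma}

\begin{proof}
Convolve $1_{B_R}$ with a smooth probability density at scale $\epsilon<1/2$, supported in $B_\epsilon$. Let $\nu(R)$ count the lattice points within $\epsilon$ of $\partial B_R$. Poisson summation and the Bessel asymptotics for $\widehat{1_{B_R}}$ give, for $d=2,3$,
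\begin{align}
\Delta(R,\zeta)={}&R^{(d-1)/2}\sum_{k\in L^*\setminus\{0\}}a_k\cos\big(2\pi R|k-\zeta|-\tfrac{(d+1)\pi}4\big)\label{poisson}\\
&+O\big(\nu(R)+\epsilon R^{d-1}+\log(1/\epsilon)\big).\nonumber
\end{align}
The coefficients do not depend on $R$ and satisfy $|a_k|\le C|k|^{-(d+1)/2}(1+\epsilon|k|)^{-10}$. For $d=2$, the choice $\epsilon=R^{-1/3}$ gives the pointwise bound.

For the mean squares, take $\epsilon=1/T$. For $A\ge1$, consider the pairs of points of $B_A$, in any one translate of $L$ or $L^*$, whose norms differ by at most $2/T$. We claim that their number is $O(\mathcal P(A))$, where
\[
\mathcal P(A)=A^2(A^{2/3}+A/T)\quad(d=2),\qquad\mathcal P(A)=A^4(1+A/T)\quad(\ZZ^3).
\]
For $d=2$, this follows from the classical fact above.

For $\ZZ^3$, write the points as $k-y$ and $k'-y$. Then $|(k-k')\cdot(k+k'-2y)|\le4A/T$. The diagonal contributes $O(A^3)$. Otherwise write $k-k'=gw$, with $w$ primitive and $1\le g\le2A/|w|$. The integer $w\cdot(k+k')$ takes $O(1+A/T)$ values. Each value confines $k+k'$ to a coset of a planar lattice of determinant $|w|$, which leaves $O(A^2/|w|+A)=O(A^2/|w|)$ choices. Since $\sum_{0<|w|\le2A}A^3/|w|^2=O(A^4)$, the claim follows.

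Majorizing the indicator of $[T,2T]$ by a Fej\'er kernel shows that, for real frequencies $t_k$,
\[
\Big\|\sum_ka_ke(Rt_k)\Big\|_T^2\le C\sum_{|t_k-t_{k'}|\le1/T}|a_k||a_{k'}|.
\]
So the main term of eq.\ (\ref{poisson}) has mean square at most
\[
CT^{d-1}\sum_{A=1,2,4,\dots}A^{-d-1}(1+A/T)^{-10}\,\mathcal P(A).
\]
This is $O(T)$ for $d=2$ and $O(T^2\log T)$ for $d=3$. Finally, $\|\nu\|_T^2\le CT^{-2}\mathcal P(3T)$, so the error terms satisfy the same bounds.
\end{proof}

\subsection{Discrepancy}

\begin{proof}[Proof (Proposition \ref{disc})]
Work in the units of $L$, with $R\in[T,2T]$, and put
\[
\delta_R=\sum_{n\in L\cap B_R}\tau(\cdot-n)-1_{B_R}.
\]
We must bound $R^{-d}|\int\delta_RW|$, where $|W|\le1$, $\operatorname{Lip}(W)\le1/T$, and $|W|\le\sigma$ on $\partial B_R$.

Fix finitely many smooth, compactly supported functions $\chi$ that sum to $1$ on $\{1/2\le|v|\le3\}$. Choose them so that each is supported in a half-space $\{\pm v_j\ge c\}$. Write $\chi_T=\chi(\cdot/T)$.

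\emph{Dimensions $2$ and $3$.} By eq.\ (\ref{sym}), we may replace $\delta_R$, with error $O(T^{d-2})$, by
\[
\delta'=\tau*\big(1_{B_R}(\mu-dv)\big),
\]
where $\mu$ is counting measure on $L$. Since $\tau*\mu=1$, the function $\delta'$ is bounded and supported within $O(1)$ of $\partial B_R$.

Consider one cutoff, say with $v_d\ge c$ on its support, and write $v=(v',v_d)$. Put $W_0(v')=W(v',\sqrt{R^2-|v'|^2})$ where the square root is at least $cT/2$. Extend $W_0$ to $\RR^{d-1}$ so that it is supported in $\{|v'|\le3T\}$, bounded by $\sigma$, and $O(1/T)$-Lipschitz. Let $W_1=W_0*\psi$, where $\psi$ is a fixed Schwartz function of integral $1$ whose Fourier transform is supported in $\{|\zeta'|\le c_0\}$.

On the support of $\chi_T\delta'$ we have $W(v)=W_1(v')+O(1/T)$. So replacing $W$ by $W_1$ costs $O(T^{d-2})$. By Fourier inversion and $|\hat\tau|\le1$,
\[
\Big|\int\chi_TW_1\delta'\Big|\le C\iint|\hat\chi(y)|\,|\hat W_0(\zeta')|\,\big|\Delta\big(R,(\zeta',0)+y/T\big)\big|\,d\zeta'dy+O(1).
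\]
Here and below the integral is over $|\zeta'|\le c_0$ and $|y|\le c_0T$. Larger $y$ contribute $O(1)$, because $\hat\chi$ decays rapidly.

For $0\le s\le1$, Plancherel's theorem and H\"older's inequality give
\[
\int(1+T|\zeta'|)^{2s}|\hat W_0(\zeta')|^2d\zeta'\le C\sigma^{2-2s}T^{d-1}.
\]
By Cauchy--Schwarz, the double integral is therefore at most $C\sigma^{1-s}\mathcal H(R)$, where
\[
\mathcal H(R)^2=\iint\frac{T^{d-1}|\hat\chi(y)|}{(1+T|\zeta'|)^{2s}}\,\big|\Delta\big(R,(\zeta',0)+y/T\big)\big|^2d\zeta'dy.
\]
This function does not depend on $W$.

For $d=2$, take $s=3/4$. The weight has total mass $O(1)$, so lem.\ (\ref{sums}) gives $\mathcal H=O(T^{2/3})$ and $\|\mathcal H\|_T=O(T^{1/2})$. For $d=3$, take $s=1$. The weight has mass $O(\log T)$, so $\|\mathcal H\|_T=O(T\log T)$. Summing over the cutoffs and dividing by $R^d$ proves both cases.

\emph{Dimensions $d\ge4$.} Replace $W$ by $\chi_TW$. After permuting coordinates, write $v=(v',v'')\in\RR^3\times\RR^{d-3}$, with $W=0$ for $|v'|<cT$. The function $\tau$ factors as $\tau'(v')\tau''(v'')$. Put
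\[
R(y)=(R^2-|y|^2)_+^{1/2},\qquad\Phi(y,v'')=\int_{|v'|\le R(y)}W(v',v'')\,dv'.
\]
With $\delta^{(3)}$ denoting the three-dimensional version of $\delta_R$, and sums over $n\in\ZZ^{d-3}$,
\begin{align*}
\int\delta_RW={}&\sum_n\int\tau''(v''-n)\Big[\int\delta^{(3)}_{R(n)}(v')W(v',v'')\,dv'\Big]dv''\\
&+\int\Big[\sum_n\tau''(v''-n)\Phi(n,v'')-\Phi(v'',v'')\Big]dv''.
\end{align*}

The first bracket vanishes unless $R(n)\ge cT/2$. In that case it is at most $CT^3$ times the three-dimensional discrepancy at radius $R(n)$. Since $dR(n)/dR\ge1$, this bound has norm $O(T\log T)$. There are $O(T^{d-3})$ relevant values of $n$.

In the second bracket, the gradient of $\Phi(\cdot,v'')$ has Lipschitz constant $O(T)$. The sum is its multilinear interpolant, and such interpolation reproduces affine functions. So the bracket is $O(T)$, and its integral is $O(T^{d-2})$. Dividing by $R^d$ completes the proof.
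\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ATT} D. Ahlberg, V. Tassion and A. Teixeira, Sharpness of the phase transition for continuum percolation in $\RR^2$, \emph{Probab. Theory Related Fields} 172 (2018).
\bibitem{AG} M. Aizenman and G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, \emph{J. Stat. Phys.} 63 (1991).
\bibitem{BN} J. van den Berg and P. Nolin, On the four-arm exponent for 2D percolation at criticality, arXiv:2008.01606.
\bibitem{BPY} C. Bhattacharjee, G. Peccati and D. Yogeshwaran, Spectra of Poisson functionals and applications in continuum percolation, arXiv preprint (2024).
\bibitem{Bleher} P. Bleher, On the distribution of the number of lattice points inside a family of convex ovals, \emph{Duke Math. J.} 67 (1992).
\bibitem{BK} R. Burton and M. Keane, Density and uniqueness in percolation, \emph{Comm. Math. Phys.} 121 (1989).
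\bibitem{Cramer} H. Cram\'er, \"Uber zwei S\"atze des Herrn G. H. Hardy, \emph{Math. Z.} 15 (1922).
\bibitem{Domb} C. Domb, A note on the series expansion method for clustering problems, \emph{Biometrika} 59 (1972).
\bibitem{FPR} M. Franceschetti, M. Penrose and T. Rosoman, Strict inequalities of critical values in continuum percolation, \emph{J. Stat. Phys.} 142 (2011).
\bibitem{GPS} C. Garban, G. Pete and O. Schramm, Pivotal, cluster, and interface measures for critical planar percolation, \emph{J. Amer. Math. Soc.} 26 (2013).
\bibitem{Grimmett} G. Grimmett, \emph{Percolation}, 2nd ed., Springer, 1999.
\bibitem{Hlawka} E. Hlawka, \"Uber Integrale auf konvexen K\"orpern I, \emph{Monatsh. Math.} 54 (1950).
\bibitem{HS} R. van der Hofstad and A. Sakai, Critical points for spread-out self-avoiding walk, percolation and the contact process above the upper critical dimensions, \emph{Probab. Theory Related Fields} 132 (2005).
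\bibitem{ISS} A. Iosevich, E. Sawyer and A. Seeger, Mean square discrepancy bounds for the number of lattice points in large convex bodies, \emph{J. Anal. Math.} 87 (2002).
\bibitem{Kesten} H. Kesten, Scaling relations for 2D-percolation, \emph{Comm. Math. Phys.} 109 (1987).
\bibitem{KKS} Z. Koza, G. Kondrat and K. Suszczy\'nski, Percolation of overlapping squares or cubes on a lattice, \emph{J. Stat. Mech.} (2014), P11005.
\bibitem{KP} Z. Koza and J. Po\l a, From discrete to continuous percolation in dimensions 3 to 7, \emph{J. Stat. Mech.} (2016), 103206; arXiv:1606.08050.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{MR} R. Meester and R. Roy, \emph{Continuum Percolation}, Cambridge University Press, 1996.
\bibitem{Murphy} R. A. Murphy, A critical connectivity radius for segmenting randomly-generated, high dimensional data points, arXiv preprint (2016).
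\bibitem{Penrose} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.
\bibitem{XHZ} Z. Xun, D. Hao and R. M. Ziff, Site percolation on square and simple cubic lattices with extended neighborhoods and their continuum limit, arXiv:2010.02895.
\end{thebibliography}

\end{document}
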